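\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Op}{\mathcal{O}}

\begin{document}

\begin{frontmatter}

\title{The Regression Function of Discretely Observed Reflected Stochastic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Least squares estimation for a diffusion with two reflecting barriers regresses the increments, corrected by the regulators, on the current state. We ask which regression functions occur at a fixed sampling step $h$, and whether they determine the drift. A $C^2$ function $m$ occurs if and only if $1+hm'>0$ and $m'$ vanishes at the barriers. A drift with Lipschitz constant at most $1/h$ is the only continuous drift with its regression function. In general uniqueness fails: for every step, noise level and pair of barriers, arbitrarily many smooth drifts can share one regression function, and this multiplicity is stable under perturbation. Consequently, least squares with the exact conditional mean can be inconsistent in a smooth identifiable one-parameter model.
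\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}
Let $W$ be a standard Brownian motion on a filtered probability space, and consider the reflected stochastic differential equation
\begin{equation}\label{sde}
\left\{
\begin{aligned}
&\dd X_t=f(X_t)\dd t+\sigma(X_t)\dd W_t+\dd L_t-\dd R_t,\\
&X_0=x\in[a,b].
\end{aligned}
\right.
\end{equation}
The drift $f$ is continuous, and $\sigma$ is a given positive $C^\infty$ function on $[a,b]$. The case of main interest is constant $\sigma$. The regulators $L$ and $R$ keep $X$ in $[a,b]$. They are continuous and nondecreasing, start from zero, and grow only on $\{X=a\}$ and $\{X=b\}$ respectively. By Girsanov's theorem, Eq.~\eqref{sde} has a solution that is unique in law. The data are $\{X_{t_k},L_{t_k},R_{t_k}\}$ at the times $t_k=kh$, $k=0,\dots,n$, where the step $h>0$ is fixed.

Such processes approximate queues and storage systems, in which the regulators record idleness and overflow \cite{Harrison,Ward}. For the reflected Ornstein--Uhlenbeck process, drift estimators were studied in \cite{Bo} for continuous observations and in \cite{Hu} for discrete ones. Han and Zhang \cite{HZ} treat a nonlinear drift $f(x,\theta)$ as $h\to0$. With $Y=X-L+R$ and $\delta Y_{t_k}=Y_{t_{k+1}}-Y_{t_k}$, their estimator fits $f(X_{t_k},\theta)$ to $\delta Y_{t_k}/h$ by least squares.

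At a fixed step, the target of this fit is the \emph{regression function}
\begin{equation}\label{reg}
m_f(x)=\frac1h\mathbb E_x[Y_h-Y_0]=\frac1h\int_0^h\mathbb E_xf(X_t)\dd t,
\end{equation}
which in general differs from $f$. The resulting bias is classical \cite{FZ}. The usual remedy is to fit the exact conditional mean \cite{KN,BS}. Writing $f_\theta=f(\cdot,\theta)$, this gives the contrast and estimator
\begin{equation}\label{contrast}
\Psi_n(\theta)=\frac1{nh^2}\sum_{k=0}^{n-1}\big|\delta Y_{t_k}-h\,m_{f_\theta}(X_{t_k})\big|^2,\qquad
\hat\theta_n\in\arg\min_{\theta\in\overline\Theta}\Psi_n(\theta).
\end{equation}
Consistency proofs for such estimators assume that different parameters give different regression functions. In \cite{HZ} they are only required to give different drifts. We therefore ask: \emph{which functions are of the form $m_f$, and does $m_f$ determine $f$?}

This is a parabolic inverse problem with final data. Indeed, $u(t,x)=\mathbb E_xY_t$ solves
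\begin{equation*}
\partial_tu=\tfrac12\sigma^2\partial_x^2u+f\partial_xu,\qquad u(0,x)=x,\qquad \partial_xu(t,a)=\partial_xu(t,b)=1,
\end{equation*}
and $u(h,x)=x+hm_f(x)$. For problems with final data, Isakov \cite{Isakov} proved uniqueness under monotonicity in time, and the Fredholm theory for unknown sources is presented in \cite{POV}. For an unknown diffusivity, Triki \cite{Triki} obtained stability at large times, and Lin and Lin \cite{LL} obtained it at any time for a suitably chosen boundary input. The closest work concerns an unknown drift. Cen, Zhang and Zhang \cite{CZZ} in one dimension, and Zhang, Zhang and Zhang \cite{ZZZ} in two, prove uniqueness in admissible classes by a monotone iteration. In our problem the initial and boundary data are dictated by Eq.~\eqref{sde}, and no monotonicity in time is available. We determine all attainable final states, with no smallness assumption, and show that the number of solutions is unbounded. To our knowledge, neither kind of result was known for the drift problem.

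Section~\ref{sec2} states the theorems and Section~\ref{sec3} illustrates them. The proofs are in Section~\ref{sec4}, and Section~\ref{sec5} lists some open questions.

\section{Main Results}\label{sec2}
\subsection{Notation and Assumptions}
Put $D=\sigma^2/2$ and $C^2_N=\{w\in C^2[a,b]:w'(a)=w'(b)=0\}$. A prime denotes a space derivative, a dot denotes a time derivative, and a subscript $t$ is a time argument. The generator and the invariant density of $X$ are
\begin{equation*}
\A_fw=Dw''+fw'\quad(w\in C^2_N),\qquad \pi_f(x)\propto\frac1{D(x)}\exp\int_a^x\frac fD .
\end{equation*}
The transition semigroup $P_t^f$ is analytic on $C[a,b]$ (see \cite[Section 3.1]{Lunardi}). It is self-adjoint on $L^2(\pi_f)$, whose norm we denote by $\|\cdot\|_f$, and the spectrum of $\A_f$ is discrete and simple. Analyticity, interpolation and the spectral gap give constants $C,c>0$, depending on $f$, such that
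\begin{equation}\label{grad}
\|(P^f_tw)'\|_\infty\le Ct^{-1/2}e^{-ct}\|w\|_\infty,\qquad t>0.
\end{equation}
We write
\begin{equation*}
U_t^f=\int_0^tP_s^f\dd s,\qquad u^f_t(x)=x+U_t^ff(x),\qquad v^f_t=(u^f_t)',
\end{equation*}
and drop the superscript when the drift is clear. Thus $hm_f=U_hf$ and $v_h=1+hm_f'$. Let
\begin{equation*}
\M_h=\{m\in C^2_N:1+hm'>0\text{ on }[a,b]\},
\end{equation*}
with the $C^2$ topology.

The following conditions are needed only for the estimator. In them $\Theta$ is a bounded open interval that contains the true value $\theta_0$.
\begin{enumerate}[i.]
\item\label{c1} The map $\theta\mapsto f_\theta$ is twice continuously differentiable from $\overline\Theta$ to $C[a,b]$.
\item\label{c2} $f_\theta\ne f_{\theta_0}$ for all $\theta\in\overline\Theta\setminus\{\theta_0\}$.
\item\label{c3} The function $\partial_\theta f_{\theta_0}$ is not identically zero.
\end{enumerate}

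\subsection{Range and Multiplicity}
The first theorem describes all regression functions.
\begin{thm}\label{range}
For every $h>0$,
\begin{equation*}
\{m_f:f\in C[a,b]\}=\M_h.
\end{equation*}
The drifts whose regression functions lie in a compact subset of $\M_h$ form a compact subset of $C[a,b]$. If $m_f$ is $C^\infty$, then so is $f$.
\end{thm}
In other words, every $C^2$ function with positive slope, and with slope one at the barriers, equals $x\mapsto\mathbb E_xY_h$ for some time-independent drift. The range does not depend on $\sigma$.

The second theorem shows that the drift need not be unique.
\begin{thm}\label{many}
Let $a<b$, $\sigma$, $h>0$ and an integer $d\ge1$ be given. There is a nonempty open subset of $\M_h$ in which every element is the regression function of at least $2^d$ continuous drifts. In particular, there are $2^d$ distinct $C^\infty$ drifts with the same regression function.
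\end{thm}

We will see that $v_t>0$. Uniqueness can then be tested with the quantity
\begin{equation*}
\omega(f,h)=\frac1h\int_0^ht\,\big\|\dot v^f_t/v^f_h\big\|_\infty\dd t .
\end{equation*}
\begin{thm}\label{unique}
If $\omega(f,h)<1$, then for every $g\in C[a,b]$,
\begin{equation}\label{stab}
\|(f-g)(1+hm_f')\|_g\le\frac{\|(1-h\A_g)(m_f-m_g)\|_g}{1-\omega(f,h)} .
\end{equation}
In particular, $m_g=m_f$ forces $g=f$. The condition $\omega(f,h)<1$ holds in each of the following cases.
\begin{enumerate}[(a)]
\item $f$ has Lipschitz constant $K$ and $Kh\le1$. In this case $\omega(f,h)\le e-2$.
\item $f$ is continuous and $h$ lies outside a compact subset of $(0,\infty)$ that depends on $f$, $\sigma$, $a$ and $b$.
\end{enumerate}
\end{thm}
No bound is imposed on the competitor $g$, and the condition in (a) involves neither $\sigma$ nor the barriers.

\subsection{Asymptotic Behavior of the Estimator}
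Write $m_\theta=m_{f_\theta}$, $\pi=\pi_{f_{\theta_0}}$ and $s^2(x)=h^{-2}\mathrm{Var}_x(Y_h)$ under $\theta_0$. Let
\begin{equation*}
G(\theta)=\int_a^b(\partial_\theta m_\theta)^2\pi\,\dd x,\qquad
\Sigma=\int_a^b(\partial_\theta m_{\theta_0})^2s^2\pi\,\dd x .
\end{equation*}
\begin{thm}\label{stat}
Fix $h>0$.
\begin{enumerate}[(a)]
\item Suppose that conditions \ref{c1}--\ref{c3} hold and $\omega(f_{\theta_0},h)<1$. Then $G(\theta_0)>0$, $\hat\theta_n\to\theta_0$ almost surely, and
\begin{equation*}
\sqrt n(\hat\theta_n-\theta_0)\longrightarrow\mathcal N\big(0,\Sigma/G(\theta_0)^2\big)\quad\text{in distribution.}
\end{equation*}
\item For every $a<b$ and $\sigma$, there is a family $f(x,\theta)$, smooth in $x$ and cubic in $\theta$, that satisfies conditions \ref{c1}--\ref{c3} and for which $\hat\theta_n$ does not converge to $\theta_0$ in probability.
\end{enumerate}
\end{thm}

\begin{rmk}
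The law of the observations does determine $f$, since $\pi_f$ does. It even determines the pair $(f,\sigma)$; see \cite{GHR}. Theorems~\ref{many} and \ref{stat}(b) show what is lost by using only the conditional mean.
\end{rmk}

\section{Examples}\label{sec3}
\subsection{Power drifts}
Take the example $f(x)=-\theta x^\gamma$ of \cite{HZ}, with $a\ge0$, $\theta>0$ and $0<\gamma\le1$. Since $f'(b)\ne0$, this function is not the regression function of any drift at any step. If $a>0$, Theorem~\ref{unique}(a) shows that $m_f$ determines $f$ among all continuous drifts when $h\theta\gamma a^{\gamma-1}\le1$. For $\gamma=1$ the condition is $h\theta\le1$, and $a=0$ is allowed. If $a=0$ and $\gamma<1$, the drift is not Lipschitz, but Theorem~\ref{unique}(b) still applies to all small and all large steps.

\subsection{Drifts with narrow traps}
We describe informally the examples that are constructed in Section~\ref{sec4}. Suppose that $X$ mixes well within one step and rarely touches the barriers. The slope $v_t$ then consists of an early transient, a slowly decaying first mode, and a small steady part fed by the barriers. When the drift is perturbed, the mean of $m_f$ responds through the transient. Its first eigencomponent responds, by resonance, through the first mode. All higher components respond through the steady part.

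For suitable shapes of these three profiles, the map $f\mapsto m_f$ reverses orientation locally. Its total degree is one, so further solutions must exist. We shrink this example to a narrow trap and place $d$ copies in $[a,b]$. The copies decouple, which leaves at least two choices in each of them.

\section{Proofs of the Main Results}\label{sec4}
Throughout, $C$ denotes a constant that may change from line to line. We begin with the slope $v_t$.

\begin{lem}\label{slope}
Let $f,g\in C[a,b]$.
\begin{enumerate}[(a)]
\item $v^f_t(x)$ is bounded below by a positive constant, uniformly in $t\ge0$ and $x$.
\item If $f$ has Lipschitz constant $K$, then $|\dot v^f_t|\le Kv^f_t$ for $t>0$.
\item $h(m_f-m_g)=\int_0^hP^g_{h-t}\big[(f-g)v_t^f\big]\dd t$.
\end{enumerate}
\end{lem}
\noindent\textbf{Proof of Lemma \ref{slope}}. The map $t\mapsto U_tf$ is continuous into $C_N^2$, and
\begin{equation}\label{pde}
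\dot u_t=P_tf=f+\A_fU_tf=Du_t''+fu_t' .
\end{equation}
Let $\rho(x)=\exp\int_a^xf/D$ and $J_t=\rho v_t$. Then $J_t'=\rho\dot u_t/D$, so for $t>0$,
\begin{equation}\label{flux}
\dot J_t=\rho\,(DJ_t'/\rho)'=DJ_t''+(D'-f)J_t'.
\end{equation}
Moreover $J=\rho$ on the parabolic boundary. The maximum principle gives $J\ge\min\rho$, which proves (a).

If $w\in C^2_N$ and $|w'|\le K$, then $\rho(P_tw)'$ also solves Eq.~\eqref{flux}. It is continuous up to $t=0$ and vanishes at $a$ and $b$. Comparison with $\pm KJ$ gives $|(P_tw)'|\le Kv_t$. A $K$-Lipschitz function $f$ is a uniform limit of such $w$, and $\dot v_t=(P_tf)'$. Hence (b) follows from Eq.~\eqref{grad}.

Finally, $w_t=u^f_t-u_t^g$ lies in $C^2_N$ and satisfies $\dot w_t=\A_gw_t+(f-g)v_t^f$ with $w_0=0$. Duhamel's formula gives (c).
\hfill$\square$

We next turn the equation $m_f=m$ into a fixed point problem. As is usual with final data \cite{Isakov,CZZ}, we solve the differential equation at the final time for the unknown coefficient. This brings in the multiplier
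\begin{equation*}
B(\lambda)=\frac{\lambda}{e^\lambda-1},\qquad B(0)=1,
\end{equation*}
which also appears in \cite{LL}. We need a formulation that is stable under weak limits of the coefficients.

A \emph{medium} on a compact interval $I$ is a triple $(r,q,m)$, where $m\in C(I)$ and $r,q$ are positive functions with $r,q,1/r,1/q\in L^\infty(I)$. For $z\in L^\infty(I)$ put
\begin{equation*}
\rho_z(y)=\exp\int_{\min I}^yzq,\qquad \mu_z=q\rho_z\,\dd y,\qquad
A_zw=\frac1q\Big(\frac{w'}r\Big)'+z\frac{w'}r .
\end{equation*}
The domain of $A_z$ consists of the $w\in H^1(I)$ with $w'/r\in H_0^1(I)$. Thus $-A_z$ is the self-adjoint operator on $L^2(\mu_z)$ of the Dirichlet form $\int(w')^2\rho_z/r\,\dd y$. In particular, $V_z=(1-A_z)^{-1}$ is a contraction on $L^\infty(I)$. The \emph{map of the medium} is
\begin{equation*}
T:L^\infty(I)\to L^\infty(I),\qquad T(z)=B(-hA_z)m .
\end{equation*}

On any subinterval $I'$, and with no boundary condition on $w$, we have
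\begin{equation}\label{ell}
\|w\|_{L^\infty(I')}+\|w'/r\|_{L^\infty(I')}\le C\big(\|w\|_{L^2(I')}+\|A_zw\|_{L^2(I')}\big).
\end{equation}
Here $C$ depends only on $|I'|$ and on bounds for $r^{\pm1}$, $q^{\pm1}$ and $z$ on $I'$. To see this, normalize $\rho_z$ at the left end $y_0$ of $I'$ and integrate $(\rho_zw'/r)'=q\rho_zA_zw$ twice. Up to uniform errors $O(\|A_zw\|_{L^2(I')})$, we obtain $\rho_zw'/r=c_1$ and $w=c_0+c_1\int_{y_0}^yr/\rho_z$. Since $r/\rho_z$ is bounded above and below, $|c_0|+|c_1|$ is bounded by the right side of Eq.~\eqref{ell}.

To $m\in\M_h$ we attach the medium on $[a,b]$ with
\begin{equation}\label{true}
r=1+hm',\qquad q=1/(Dr),
\end{equation}
and we call its map $T_m$.

\begin{lem}\label{fix}
Let $m\in\M_h$, $f\in C[a,b]$ and $z=Dr'+fr$. Then $A_z=\A_f$ and
\begin{equation}\label{fixeq}
h(m_f-m)=U_h^f\big(z-T_m(z)\big).
\end{equation}
Hence $f\mapsto z$ is a bijection from $\{f:m_f=m\}$ onto the set of fixed points of $T_m$.
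\end{lem}
\noindent\textbf{Proof of Lemma \ref{fix}}. Expanding $A_z$ gives $Dw''+r^{-1}(z-Dr')w'=\A_fw$. Also $z=f+h\A_fm$, so
\begin{equation*}
hm_f=U_hf=U_hz-h(P_h-1)m .
\end{equation*}
The spectral theorem gives $hP_h=U_hB(-h\A_f)$, and Eq.~\eqref{fixeq} follows. The operator $U_h$ is injective. Every fixed point $z$ is continuous, and so it corresponds to the continuous drift $f=(z-Dr')/r$.
\hfill$\square$

We say that media $(r_n,q_n,m_n)$ \emph{converge} to $(r,q,m)$ if $r_n^{\pm1}$ and $q_n^{\pm1}$ are uniformly bounded, $r_n\to r$ and $q_n\to q$ weakly$^*$ in $L^\infty(I)$, and $m_n\to m$ uniformly.

\begin{lem}\label{cont}
Let $T_n$ be the maps of a convergent sequence of media, and let $T$ be the map of the limit.
\begin{enumerate}[(a)]
\item If $z_n$ is bounded in $L^\infty$, then $T_n(z_n)$ is bounded in the Lipschitz norm.
\item If $z_n\to z$ in $L^\infty$, then $T_n(z_n)\to T(z)$ uniformly.
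\end{enumerate}
In particular, the map of any medium is continuous and compact.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{cont}}. Write $\rho_n,\mu_n,V_n$ for the objects of the $n$th medium at $z_n$. The densities of $\mu_n$ are uniformly bounded above and below. Since $B(\lambda)$ and $\lambda B(\lambda)$ are bounded on $[0,\infty)$, part (a) follows from Eq.~\eqref{ell}.

In (b) we have $z_nq_n\to zq$ weakly$^*$, so $\rho_n\to\rho_z$ uniformly. Let $g_n\to g$ uniformly, and put $w_n=V_ng_n$ and $Q_n=\rho_nw_n'/r_n$. Then
\begin{equation*}
w_n'=r_nQ_n/\rho_n,\qquad Q_n'=q_n\rho_n(w_n-g_n),\qquad Q_n|_{\partial I}=0 .
\end{equation*}
The sequences $w_n$ and $Q_n$ are bounded in the Lipschitz norm. Along any uniformly convergent subsequence these equations pass to the limit, so $w_n\to V_zg$ uniformly. By induction, $\wp(V_n)m_n\to\wp(V_z)m$ for every polynomial $\wp$. By the Weierstrass theorem, for each $\eta>0$ there is a polynomial with
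\begin{equation}\label{weier}
\sup_{\lambda\ge0}\big|B(h\lambda)-\wp\big((1+\lambda)^{-1}\big)\big|\le\eta .
\end{equation}
The spectral theorem now gives $T_n(z_n)\to T(z)$ in $L^2$. By (a), the convergence is uniform.
\hfill$\square$

We use the Leray--Schauder degree $\deg(1-T,\Op)$ at the value $0$, for bounded open sets $\Op$ with no fixed point on the boundary \cite{Deimling,GD}. It is additive over disjoint sets, multiplicative over Cartesian products, and invariant under compact homotopies and linear conjugation. If it is nonzero, then $T$ has a fixed point in $\Op$.

In the setting of Lemma~\ref{cont}, if $T$ has no fixed point on $\partial\Op$, then
\begin{equation}\label{persist}
\deg(1-T_n,\Op)=\deg(1-T,\Op)\quad\text{for all large }n.
\end{equation}
Otherwise, for infinitely many $n$ there would be $z_n\in\partial\Op$ and $s_n\in[0,1]$ with $z_n=s_nT_n(z_n)+(1-s_n)T(z_n)$. By Lemma~\ref{cont}, a subsequence would converge to a fixed point of $T$ on $\partial\Op$.

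The main step towards Theorem~\ref{range} is an a priori bound. It uses the following theorem of Liskevich and Perelmuter \cite{LP}; see also \cite[Theorem 3.13]{Ouhabaz}. For $1<p<\infty$, a symmetric Markov semigroup extends to a holomorphic contraction semigroup on $L^p$ in the sector $|\arg t|<\arcsin(2\sqrt{p-1}/p)$. Cauchy's estimate on the largest disc around $h$ in this sector gives
\begin{equation}\label{lp}
\|\A_fP_hw\|_{L^p(\pi_f)}\le\frac{\sqrt p}h\|w\|_{L^p(\pi_f)},\qquad p\ge2 .
\end{equation}

\begin{lem}\label{apriori}
The fixed points of $T_m$ are bounded in $L^\infty$, uniformly for $m$ in a compact set $\mathcal K\subset\M_h$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{apriori}}. Constants depend only on $\mathcal K,D,h,a,b$. Let $z$ be a fixed point, let $f=(z-Dr')/r$, and suppose that $Z=\|z\|_\infty\ge2$. Then $r=v_h$, and Eq.~\eqref{pde} gives $z=P_hf\in C_N^2$. Moreover $\|f\|_\infty\le CZ$, and hence $\pi_f\ge e^{-CZ}$. Taking $p=Z$ in Eq.~\eqref{lp}, we get
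\begin{equation}\label{l1}
\int_a^b|\A_fz|\,\dd x\le C(\min\pi_f)^{-1/Z}\|\A_fP_hf\|_{L^Z(\pi_f)}\le CZ^{3/2}.
\end{equation}
Every subinterval of length $(b-a)/Z$ contains a point at which $|z'|\le2Z^2/(b-a)$. Gronwall's inequality for $Dz''=\A_fz-fz'$ on that subinterval gives $\|z'\|_\infty\le CZ^2$.

Now let $E=Drz'+z^2/2$. Since $z-fr=Dr'$, we have
\begin{equation*}
E'=r\A_fz+\psi z',\qquad\psi=2Dr'+D'r .
\end{equation*}
The function $\psi$ ranges over a compact subset of $C[a,b]$. For $\eta>0$ we can therefore write $\psi=\psi_1+\psi_2$, with $\|\psi_1\|_\infty\le\eta$ and $\|\psi_2\|_{C^1}\le C_\eta$. Integrating $\psi_2z'$ by parts and using Eq.~\eqref{l1}, we obtain
\begin{equation*}
\max E-\min E\le CZ^{3/2}+C\eta Z^2+C_\eta Z .
\end{equation*}
At a maximum point of $|z|$ we have $z'=0$, even if that point is a barrier. Thus $\max E\ge Z^2/2$. On the other hand, $z=B(-h\A_f)m$, so the spectral theorem gives
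\begin{equation*}
\int_a^b\big(z^2+D(z')^2\big)\pi_f\,\dd x\le C\|m\|_f^2\le C .
\end{equation*}
Hence $\min E\le\int E\pi_f\,\dd x\le C$. Altogether,
\begin{equation*}
Z^2/2\le C+CZ^{3/2}+C\eta Z^2+C_\eta Z,
\end{equation*}
where $C$ does not depend on $\eta$. The choice $\eta=1/(4C)$ bounds $Z$.
\hfill$\square$

\noindent\textbf{Proof of Theorem \ref{range}}. We have $hm_f=U_hf\in C^2_N$, and $1+hm_f'=v_h>0$ by Lemma~\ref{slope}. Thus $m_f\in\M_h$.

Conversely, let $m\in\M_h$. The segment $\{sm:0\le s\le1\}$ is a compact subset of $\M_h$. By Lemmas~\ref{cont} and \ref{apriori}, the maps $T_{sm}$ form a compact homotopy with no fixed points outside some ball. The map at $s=0$ is zero. Therefore
\begin{equation}\label{degone}
\deg(1-T_m,\Op)=1\quad\text{for every sufficiently large ball }\Op\text{ centered at }0.
\end{equation}
Lemma~\ref{fix} now provides a drift with $m_f=m$.

Suppose that $m_{f_n}\to m$ in $\M_h$. The corresponding fixed points $z_n$ are bounded by Lemma~\ref{apriori}. By Lemma~\ref{cont}, a subsequence converges to a fixed point of $T_m$. Along it, $f_n=(z_n-Dr_n')/r_n$ converges uniformly to a drift with regression function $m$. This proves the compactness assertion.

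Finally, let $m_f$ be smooth. The function $z=P_hf$ lies in the domain of every power of $\A_f$. If $f\in C^j$, induction on $Dw''=\A_fw-fw'$ shows that every function in all these domains is $C^{j+2}$. Then $f=(z-Dr')/r$ is $C^{j+2}$. Starting from $j=0$, we conclude that $f$ is smooth.
\hfill$\square$

For the remaining theorems we linearize. Let
\begin{equation*}
s_t(\lambda)=\frac{e^{\lambda t}-1}{e^{\lambda h}-1},\qquad s_t(0)=\frac th,\qquad
N_{f,g}\zeta=\int_0^hs_t(-\A_g)\Big[\zeta\,\frac{\dot v_t^f}{v_h^f}\Big]\dd t .
\end{equation*}
For $0\le t\le h$ and $\lambda\ge0$ we have
\begin{equation}\label{st}
0\le s_t(\lambda)\le\min\{t/h,\ e^{-\lambda(h-t)}\}.
\end{equation}

\begin{lem}\label{lin}
The operator $N_{f,g}$ is bounded from $L^2$ to $H^1$, and its norm on $L^2(\pi_g)$ is at most $\omega(f,h)$. For $\zeta\in C[a,b]$,
\begin{equation}\label{Neq}
\int_0^hP^g_{h-t}\big[\zeta v^f_t/v^f_h\big]\dd t=U_h^g(1-N_{f,g})\zeta .
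\end{equation}
If $m=m_f$ and $z_0$ is the fixed point that corresponds to $f$, then $T_m$ is Fr\'echet differentiable at $z_0$. Its derivative takes values in $C[a,b]$ and agrees with $N_{f,f}$ on $C[a,b]$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lin}}. The first bound in Eq.~\eqref{st} gives the norm estimate. The second shows that $s_t(-\A_g):L^2\to H^1$ has norm at most $C(h-t)^{-1/2}$. Together with Eq.~\eqref{grad}, this gives boundedness into $H^1$. To obtain Eq.~\eqref{Neq}, insert $v_t=v_h-\int_t^h\dot v_\tau\dd\tau$, exchange the integrals, and use
\begin{equation*}
\int_0^\tau P^g_{h-t}\dd t=U_h^g\,s_\tau(-\A_g).
\end{equation*}

Next, we have
\begin{equation*}
T_m(z)=\frac1{2\pi i}\oint B(h\lambda)(\lambda+A_z)^{-1}m\,\dd\lambda,
\end{equation*}
where the contour consists of the points at distance $1/h$ from $[0,\infty)$. On it, $B(h\lambda)$ decays exponentially. The resolvent has norm $O(1+|\lambda|)$ from $L^2$ to $H^2$, uniformly for bounded $z$. The operators $A_z$ have a common domain, and $(A_z-A_{z_0})w=(z-z_0)w'/r$. Applying the resolvent identity twice shows that $T_m:L^\infty\to H^2$ is differentiable at $z_0$.

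For $\zeta\in C[a,b]$, the point $z_0+\tau\zeta$ corresponds to the drift $g=f+\tau\zeta/v^f_h$. By Eq.~\eqref{fixeq} and Lemma~\ref{slope}(c),
\begin{equation*}
U_h^g\big(z_0+\tau\zeta-T_m(z_0+\tau\zeta)\big)=\tau\int_0^hP^g_{h-t}\big[\zeta v_t^f/v_h^f\big]\dd t .
\end{equation*}
Divide by $\tau$ and let $\tau\to0$. By Girsanov's theorem, $P_t^g\to P_t^f$ in operator norm on $C[a,b]$, uniformly for $t\le h$. Comparing with Eq.~\eqref{Neq} for $g=f$ gives $T_m'(z_0)\zeta=N_{f,f}\zeta$.
\hfill$\square$

If $N$ is a compact linear operator and $1-N$ is invertible, put $\mathrm{ind}(1-N)=(-1)^\nu$. Here $\nu$ is the total algebraic multiplicity of the eigenvalues of $N$ in $(1,\infty)$. This sign is locally constant in the operator norm. If a compact map $T$ has derivative $N$ at a fixed point, then that fixed point is isolated, and the degree of $1-T$ on a small ball around it is $\mathrm{ind}(1-N)$. This is the Leray--Schauder index formula \cite[\S8]{Deimling}.

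By Lemma~\ref{lin}, generalized eigenvectors for nonzero eigenvalues are continuous, both for $T_m'(z_0)$ on $L^\infty$ and for $N_{f,f}$ on $L^2$. Invertibility and the index can therefore be checked on $L^2$. In the next lemma we allow ourselves to choose the interval and the diffusion coefficient.

\begin{lem}\label{core}
For every $h>0$ there are an interval $I_0$, a smooth coefficient $D_0>0$ and a smooth drift $f$ on $I_0$ such that $1-N_{f,f}$ is invertible and has index $-1$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{core}}. Replacing $(D_0,f,h)$ by $(cD_0,cf,h/c)$ is a time change that leaves $N_{f,f}$ unchanged. It is thus enough to find an example for one large $h$. All integrals without limits are over $y\in[0,1]$.

\emph{Step 1: three profiles.} For $\chi\in C^1[0,1]$ with $\chi(0)=0$, let
\begin{equation*}
\mathcal J(\chi)=\int\frac{\chi(y)}y\,\chi'(y)\big(\chi'(0)-\chi'(y)\big)\dd y .
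\end{equation*}
This functional is continuous in the $C^1$ norm. For $\chi_0(y)=y(1-y)(2-y)$, the substitution $w=1-y$ gives
\begin{equation*}
\mathcal J(\chi_0)=3\int_0^1(w+w^2)(3w^2-1)(1-w^2)\dd w=\frac4{35}>0 .
\end{equation*}
Let $\chi$ solve $\chi''=-6y(1-y)/(y+\beta_0)$ with $\chi(0)=\chi(1)=0$. As $\beta_0\downarrow0$ it converges to $\chi_0$ in $C^1$. Fix $\beta_0>0$ with $\mathcal J(\chi)>0$.

For $\beta>0$ put $\ell(y)=y+\beta$ and $c_j=\int\chi(\chi')^j/\ell$ for $j=1,2$. As $\beta\downarrow0$, the numbers $c_j$ stay bounded and $c_2-c_1\chi'(0)\to-\mathcal J(\chi)$. Hence
\begin{equation*}
\int\frac{1-y}{\ell}\,(c_2-c_1\chi')=\big(c_2-c_1\chi'(0)\big)\log(1/\beta)+O(1)
\end{equation*}
is negative for small $\beta$. Fix such a $\beta$.

Choose $\xi_0$ such that $\xi_0'\ge0$ is smooth, is compactly supported in $(0,\eta)$, and satisfies $\int y\xi_0'=1$. Let $\Gamma$ solve $\Gamma''=-\xi_0'$ with $\Gamma(0)=\Gamma(1)=0$. The Green function formula gives $0\le\Gamma\le1$, and $\Gamma=1-y$ on $[\eta,1]$. We can therefore fix $\eta$ so small that
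\begin{equation}\label{det}
c_2\int\frac\Gamma\ell-c_1\int\frac{\Gamma\chi'}\ell<0 .
\end{equation}
None of these choices depends on $h$.

\emph{Step 2: the diffusion.} The functions $\chi$ and $-\chi''$ are positive on $(0,1)$ and have simple zeros at both ends. Thus $\kappa=-\chi/\chi''$ is smooth and positive on $[0,1]$. Let $\mathcal Gw=(\kappa w')'$ on $L^2(0,1)$, with Neumann conditions. Write $\lambda_0<\lambda_1<\cdots$ for the eigenvalues of $-\mathcal G$, and $\varphi_j$ for its orthonormal eigenfunctions. The function $\chi'$ satisfies the Neumann conditions and $\mathcal G\chi'=-\chi'$, and it has exactly one zero. By Sturm's theorem,
\begin{equation*}
\lambda_0=0,\quad\varphi_0=1,\qquad\lambda_1=1,\quad\varphi_1=-\chi'/\|\chi'\|_2,\qquad\lambda_2>1 .
\end{equation*}

Put $j_t=\kappa(e^{t\mathcal G}\xi_0)'$. The function $\xi_0$ lies in the domain of every power of $\mathcal G$, and $\|\kappa w'\|_\infty\le\|\mathcal Gw\|_2$ on the domain of $\mathcal G$. Hence, uniformly in $y$ and for $t\ge0$,
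\begin{equation}\label{jt}
j_t=ce^{-t}\chi+O(e^{-\lambda_2t}),\qquad\partial_tj_t=-ce^{-t}\chi+O(e^{-\lambda_2t}),
\end{equation}
where $c=\|\chi'\|_2^{-2}\int\xi_0'\chi>0$. Also $\int_0^\infty j_t\dd t=\Gamma$, because the left side vanishes at both ends and has derivative $\int\xi_0-\xi_0$.

Let $\varepsilon=\sqrt h\,e^{-h}$, choose $\xi_1$ with $\kappa\xi_1'=\ell$, and set $\xi=\xi_0+\varepsilon\xi_1$. Then $\xi$ is a smooth diffeomorphism onto an interval $I_0$. In the coordinate $x=\xi(y)$, the operator $\mathcal G$ becomes $D_0\partial_x^2+f\partial_x$, where
\begin{equation*}
D_0\circ\xi=\kappa(\xi')^2,\qquad f\circ\xi=(\kappa\xi')'=\mathcal G\xi_0+\varepsilon .
\end{equation*}
It follows that $u_t\circ\xi=e^{t\mathcal G}\xi_0+\varepsilon\xi_1+\varepsilon t$ and $v_t\circ\xi=(j_t+\varepsilon\ell)/(\kappa\xi')$. In the coordinate $y$, the operator $N=N_{f,f}$ is therefore
\begin{equation*}
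N\zeta=\int_0^hs_t(-\mathcal G)\Big[\frac{\zeta\,\partial_tj_t}{j_h+\varepsilon\ell}\Big]\dd t .
\end{equation*}

\emph{Step 3: the limit $h\to\infty$.} By Eq.~\eqref{jt}, $(j_h+\varepsilon\ell)/\varepsilon\to\ell$ uniformly. Also, uniformly in $y$,
\begin{equation*}
\int_0^hs_t(0)\partial_tj_t\,\dd t=\frac{-\Gamma+o(1)}h,\qquad
\int_0^hs_t(1)\partial_tj_t\,\dd t=\frac{-ch\chi+O(1)}{e^h-1}.
\end{equation*}
The first identity uses an integration by parts. Consequently, uniformly for $\|\zeta\|_2\le1$,
\begin{equation*}
h\varepsilon\langle(1-N)\zeta,\varphi_0\rangle\to\langle\zeta,\Gamma/\ell\rangle,\qquad
\frac{\langle(1-N)\zeta,\varphi_1\rangle}{c\sqrt h}\to\langle\zeta,\chi\varphi_1/\ell\rangle .
\end{equation*}
Let $\Pi$ be the orthogonal projection onto $\{\varphi_0,\varphi_1\}^\perp$. By Eq.~\eqref{st},
\begin{equation*}
\|\Pi N\|\le\frac C\varepsilon\int_0^he^{-\lambda_2(h-t)}e^{-t}\dd t\le\frac C{\sqrt h}.
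\end{equation*}
Let $\Lambda_h$ multiply $\varphi_0$ by $h\varepsilon$ and $\varphi_1$ by $1/(c\sqrt h)$, and fix the other eigenfunctions. We have shown that $\Lambda_h(1-N)$ converges in operator norm to
\begin{equation*}
M\zeta=\langle\zeta,\Gamma/\ell\rangle\varphi_0+\langle\zeta,\chi\varphi_1/\ell\rangle\varphi_1+\Pi\zeta .
\end{equation*}
The range of $1-M$ lies in the span of $\varphi_0$ and $\varphi_1$. The determinant of $M$ on that plane is $\|\chi'\|_2^{-2}$ times the left side of Eq.~\eqref{det}. So $M$ is invertible with index $-1$, and the same holds for $\Lambda_h(1-N)$ when $h$ is large. Deforming the two positive factors in $\Lambda_h$ to $1$ does not change the index.
\hfill$\square$

We now return to the prescribed interval $[a,b]$ and coefficient $D$.

\begin{lem}\label{glue}
For every $d\ge1$ there is a medium $(r,q,m)$ on $[a,b]$ with Lipschitz $m$ and
\begin{equation}\label{relax}
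r=1+hm',\qquad Drq\ge1,
\end{equation}
whose map $T$ satisfies $\deg(1-T,\Op)\neq0$ for $2^d$ pairwise disjoint bounded open sets $\Op$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{glue}}. Let $(r_0,q_0,m_0)$ be the medium that Eq.~\eqref{true} attaches to the example in Lemma~\ref{core}, and let $T^0$ be its map. There is a small ball $\Op_1\subset L^\infty(I_0)$ on which $1-T^0$ has degree $-1$. Let $\Op_2$ be a large ball with the closure of $\Op_1$ removed. By Eq.~\eqref{degone}, applied with $I_0$ and $D_0$, the degree on $\Op_2$ is $2$.

Form an interval $I$ from $d$ translates of $I_0$, called cells, each followed by an interval of length one, called a link. Let $\bar m\in C(I)$ equal $m_0$ on every cell and be affine on every link. For small $\alpha>0$ put $l_\alpha=(b-a)/d-\alpha|I_0|$, and let $\bar q=2(b-a)/(d\min D)$. Define a medium on $I$ by
\begin{equation*}
m=\alpha\bar m,\qquad
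(r,q)=\begin{cases}(\alpha r_0,\ q_0/\alpha)&\text{on the cells},\\ (l_\alpha+h\alpha\bar m',\ \bar q)&\text{on the links}.\end{cases}
\end{equation*}
Call its map $T^\alpha$. Let $\Xi$ be multiplication by $\alpha$ on the cells and by $1$ on the links. We claim that, uniformly on bounded subsets of $L^\infty(I)$,
\begin{equation}\label{prod}
\Xi^{-1}T^\alpha\Xi\longrightarrow T^0\times0\times\cdots\times T^0\times0\qquad(\alpha\to0).
\end{equation}

Let $z=\Xi\zeta$ with $\zeta$ in a bounded set, and let $\zeta_i$ be the restriction of $\zeta$ to the $i$th cell. On that cell, the differential expression $A_z$ equals the expression $A^0_{\zeta_i}$ of the medium $(r_0,q_0,m_0)$. The product $zq$ is uniformly bounded. Thus the density of $\alpha\mu_z$ is comparable to $1$ on the cells and to $\alpha$ on the links.

Put $w=B(-hA_z)\bar m$. Then $\Xi^{-1}T^\alpha(z)$ equals $w$ on the cells and $\alpha w$ on the links. Both $w$ and $A_zw$ are bounded in $L^2(\alpha\mu_z)$. We apply Eq.~\eqref{ell} on each piece, using the coefficients $r_0,q_0,\zeta_i$ on the cells. It shows that $w$ is bounded in the Lipschitz norm on the cells and that $w=O(\alpha^{-1/2})$ on the links. This proves Eq.~\eqref{prod} on the links.

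Now let $\|g\|_\infty\le1$ and $\tilde w=V_zg$. Then $\|\tilde w\|_\infty\le1$ and $\|A_z\tilde w\|_\infty\le2$, so Eq.~\eqref{ell} gives $\tilde w'/r=O(1)$ on the links. The function $\tilde w'/r$ is continuous on $I$ and vanishes on $\partial I$. Therefore $\tilde w'/r_0=O(\alpha)$ at both ends of each cell. On the $i$th cell, the difference $\tilde w-V^0_{\zeta_i}g$ is annihilated by $1-A^0_{\zeta_i}$ and has Neumann data $O(\alpha)$. Testing this equation against the difference itself shows that it is $O(\alpha)$ in $H^1$, and hence uniformly. By induction,
\begin{equation*}
\wp(V_z)\bar m=\wp(V^0_{\zeta_i})m_0+O(\alpha)\quad\text{on the $i$th cell}
\end{equation*}
for each polynomial $\wp$. Using Eq.~\eqref{weier} in $L^2(\alpha\mu_z)$ and on the cell, we find that $w-T^0(\zeta_i)\to0$ in $L^2$ of the cell, uniformly in $\zeta$. The Lipschitz bounds upgrade this to uniform convergence, which proves Eq.~\eqref{prod}.

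Choose $\Op_1$ or $\Op_2$ on each cell and the unit ball on each link. This gives $2^d$ disjoint product sets. On each of them the limit in Eq.~\eqref{prod} has degree $(-1)^j2^{d-j}\ne0$, where $j$ counts the factors $\Op_1$. For small $\alpha$, the map $T^\alpha$ has the same degrees on their images under $\Xi$.

Finally, introduce the coordinate $x$ with $x(\min I)=a$ and $\dd x/\dd y=r-hm'$. This derivative is $\alpha$ on the cells and $l_\alpha$ on the links, so $x$ ranges over $[a,b]$. Dividing $r$ and $q$ by $\dd x/\dd y$ expresses the same operators $A_z$, and the same map, in the new coordinate. There we have $r=1+hm'$. The product $rq$ becomes $r_0q_0/\alpha^2$ on the cells, and it tends to $2/\min D$ on the links. Hence Eq.~\eqref{relax} holds for small $\alpha$.
\hfill$\square$

It remains to replace the inequality in Eq.~\eqref{relax} by the equality in Eq.~\eqref{true}. We use the classical fact that a rapidly oscillating potential lowers the effective diffusivity \cite{LJ}.

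\noindent\textbf{Proof of Theorem \ref{many}}. Take the medium of Lemma~\ref{glue}, and put
\begin{equation*}
\vartheta=\sqrt{1-(Drq)^{-2}},\qquad r_n(x)=r(x)\big(1+\vartheta(x)\sin nx\big).
\end{equation*}
Since $\|\vartheta\|_\infty<1$, the functions $r_n^{\pm1}$ are uniformly bounded. Averaging over a period gives the weak$^*$ limits
\begin{equation*}
r_n\to r,\qquad\frac1{Dr_n}\to\frac1{Dr\sqrt{1-\vartheta^2}}=q .
\end{equation*}
Change $r_n$ by at most $1/n$ in $L^1$ so that it becomes smooth and equals $1$ near $a$ and $b$, while $r_n^{\pm1}$ remain uniformly bounded. Both limits are preserved. Let
\begin{equation*}
m_n(x)=m(a)+\frac1h\int_a^x(r_n-1)\dd y .
\end{equation*}
Then $m_n$ is a smooth element of $\M_h$, and $m_n\to m$ uniformly. Thus the media attached to $m_n$ by Eq.~\eqref{true} converge to $(r,q,m)$.

By Eq.~\eqref{persist}, we can fix $n$ such that $1-T_{m_n}$ has nonzero degree on $2^d$ disjoint sets. By Eq.~\eqref{persist} again, the same holds throughout a neighborhood of $m_n$ in $\M_h$. Lemma~\ref{fix} gives $2^d$ distinct drifts for every element of this neighborhood. The drifts for $m_n$ itself are smooth by Theorem~\ref{range}.
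\hfill$\square$

\noindent\textbf{Proof of Theorem \ref{unique}}. Let $\zeta=(f-g)v_h^f$. By Lemma~\ref{slope}(c) and Eq.~\eqref{Neq},
\begin{equation*}
(1-N_{f,g})\zeta=h(U_h^g)^{-1}(m_f-m_g).
\end{equation*}
On the eigenspace of $-\A_g$ for the eigenvalue $\lambda$, the operator $h(U_h^g)^{-1}$ is multiplication by $h\lambda+B(h\lambda)\le1+h\lambda$. By Lemma~\ref{lin}, the left side has norm at least $(1-\omega(f,h))\|\zeta\|_g$. This proves Eq.~\eqref{stab}.

If $Kh\le1$, Lemma~\ref{slope}(b) gives $|\dot v_t|\le v_t/h$. Hence $v_t\le e^{1-t/h}v_h$, and
\begin{equation*}
\omega(f,h)\le\int_0^1\tau e^{1-\tau}\dd\tau=e-2 .
\end{equation*}
For any continuous $f$, Eq.~\eqref{grad} and Lemma~\ref{slope}(a) give
\begin{equation*}
\omega(f,h)\le\frac Ch\int_0^h\sqrt t\,e^{-ct}\dd t\le C\min\{\sqrt h,\ 1/h\},
\end{equation*}
with constants that do not depend on $h$. This proves (b).
\hfill$\square$

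\noindent\textbf{Proof of Theorem \ref{stat}}. We first collect the standard ingredients of conditional least squares \cite{KN}. Differentiating the Girsanov density in Eq.~\eqref{reg} shows that $f\mapsto m_f$ is a smooth map of $C[a,b]$ into itself. By Lemmas~\ref{slope}(c) and \ref{lin}, its derivative in the direction $F$ is
\begin{equation}\label{der}
\mathcal D_fF=\frac1h\int_0^hP_{h-t}[Fv_t]\dd t=\frac1hU_h(1-N_{f,f})(Fv_h).
\end{equation}
The errors $\epsilon_k=\delta Y_{t_k}/h-m_{\theta_0}(X_{t_k})$ are martingale differences with bounded conditional moments of every order. The transition density of $X$ over time $h$ is bounded below. Hence averages of integrable functions of $(X_{t_k},\epsilon_k)$ obey the strong law from every starting point. In particular,
\begin{equation}\label{lln}
\Psi_n(\theta)-\Psi_n(\theta_0)\to\int_a^b(m_\theta-m_{\theta_0})^2\pi\,\dd x\quad\text{almost surely}.
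\end{equation}
The convergence is uniform on $\overline\Theta$, because $\Psi_n$ has Lipschitz constant at most $C(1+n^{-1}\sum_k|\epsilon_k|)$.

Let $\theta_*\in\Theta$ be any point with $m_{\theta_*}=m_{\theta_0}$. Then
\begin{equation}\label{taylor}
\sqrt n\,\partial_\theta\Psi_n(\theta_*)=-2\Delta_n(\theta_*),\qquad
\Delta_n(\theta_*)=\frac1{\sqrt n}\sum_{k=0}^{n-1}\epsilon_k\,\partial_\theta m_{\theta_*}(X_{t_k}).
\end{equation}
Moreover $\partial_\theta^2\Psi_n(\theta_n)\to2G(\theta_*)$ in probability whenever $\theta_n\to\theta_*$ in probability. By the martingale central limit theorem, the variables $\Delta_n$ at finitely many such points are jointly asymptotically centered normal. The limiting covariance is the Gram matrix of the functions $\partial_\theta m_{\theta_*}$ in $L^2(s^2\pi)$.

(a) By Theorem~\ref{unique} and condition~\ref{c2}, the limit in Eq.~\eqref{lln} vanishes only at $\theta_0$. Hence $\hat\theta_n\to\theta_0$ almost surely. For $f=f_{\theta_0}$ we have $\|N_{f,f}\|<1$, so Eq.~\eqref{der} and condition~\ref{c3} give $G(\theta_0)>0$. Expanding $\partial_\theta\Psi_n(\hat\theta_n)=0$ around $\theta_0$ yields
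\begin{equation*}
\sqrt n(\hat\theta_n-\theta_0)=\Delta_n(\theta_0)/G(\theta_0)+o_P(1),
\end{equation*}
which is the stated limit law.

(b) Theorem~\ref{many} provides distinct smooth drifts $f_0$ and $f_1$ with the same regression function. By Eq.~\eqref{der}, the function $\mathcal D_{f_0}1$ is positive, and the kernel of $\mathcal D_{f_1}$ is finite-dimensional. The smooth functions $F$ with $\int(\mathcal D_{f_1}F)\pi_{f_1}\dd x=0$ form an infinite-dimensional space. Choose such an $F$ that lies neither in this kernel nor in the span of $1$ and $f_1-f_0$. Then $\mathcal D_{f_1}F$ changes sign, so it is linearly independent of $\mathcal D_{f_0}1$. Let $\Theta=(-1,2)$, $\theta_0=0$ and
\begin{equation*}
f_\theta=f_0+(3\theta^2-2\theta^3)(f_1-f_0)+\theta(1-\theta)^2-\theta^2(1-\theta)F .
\end{equation*}
If $f_\theta=f_0$, the coefficient of $F$ must vanish, and then $\theta=0$ because $f_1\ne f_0$. Thus conditions \ref{c1}--\ref{c3} hold.

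We have $m_1=m_0$, and the derivatives $\partial_\theta m_\theta$ at $0$ and $1$ are $\mathcal D_{f_0}1$ and $\mathcal D_{f_1}F$. Also $s^2>0$, since the law of $Y_h$ is equivalent to its nondegenerate law under zero drift. Therefore $G(0)$ and $G(1)$ are positive, and $(\Delta_n(0),\Delta_n(1))$ has a nondegenerate normal limit.

Suppose that $\hat\theta_n\to0$ in probability, and put $\theta_n'=1+\Delta_n(1)/(\sqrt n\,G(1))$. Since $\Psi_n(1)=\Psi_n(0)$, Eq.~\eqref{taylor} and Taylor's formula give
\begin{align*}
n\big(\Psi_n(\hat\theta_n)-\Psi_n(0)\big)&=-\Delta_n(0)^2/G(0)+o_P(1),\\
n\big(\Psi_n(\theta'_n)-\Psi_n(0)\big)&=-\Delta_n(1)^2/G(1)+o_P(1).
\end{align*}
The second quantity is smaller than the first with positive limiting probability. This contradicts the definition of $\hat\theta_n$ in Eq.~\eqref{contrast}.
\hfill$\square$

\section{Conclusion}\label{sec5}
At a fixed step, the map from drifts to regression functions is onto $\M_h$ and has fibers of arbitrarily large size. The condition $Kh\le1$ at the true drift makes its fiber a single point. Exact least squares is then consistent and asymptotically normal under conditions on the drift alone.

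We have not found the largest constant that can replace $1$ in Theorem~\ref{unique}(a); Theorem~\ref{many} shows that it is finite. We also do not know whether every nonincreasing drift is determined by its regression function at every step. The case of a single barrier remains open as well, since the proof of Lemma~\ref{apriori} uses the boundedness of the state space.

\end{document}
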